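# Learning Polynomials of Independent Integer Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S=f(X_1,\dots,X_n)$, where $f$ is an unknown integer polynomial of constant degree $d$ with values of size $\mathrm{poly}(n)$, and the $X_i$ are independent integer random variables whose nonzero probabilities are bounded below. Plain sums of bounded variables can be learned in total variation distance from a number of samples independent of $n$. For $d\ge2$, to our knowledge, no bound better than $\mathrm{poly}(n)$ was known. We show that the sample complexity is $(\log n)^{\Theta(d)}$. For quadratic polynomials of random signs with bounded integer coefficients we show that it is exactly $\Theta(\log n)$, and we attain this in polynomial time.

Two structure theorems underlie these results. First, the variables of *any* function of random signs with output entropy $H$ can be merged into $O(H^2/\epsilon^2)$ variables while changing the output distribution by at most $\epsilon$. The exponent of $H$ is optimal. Second, *every* quadratic polynomial of $n$ random signs with bounded integer coefficients is $o(1)$-close in total variation to a quadratic polynomial in $(\log n)^{o(1)}$ independent binomials. This limit theorem assumes nothing about rank, density or influences.

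## 1 Introduction

To *learn* a random variable $S$ to accuracy $\epsilon$ is to take independent samples of it and output, with probability at least $9/10$, a distribution within total variation distance $\epsilon$ of its law.

Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan [DDO+13] learned sums of $n$ independent $\{0,\dots,k-1\}$-valued variables from $\mathrm{poly}(k/\epsilon)$ samples. Their main tool was a limit theorem with no nondegeneracy hypothesis: such a sum is close either to a variable with small support, or to a scaled discretized normal plus a bounded independent term. We ask what becomes of both results when the sum is replaced by a polynomial.

### 1.1 Polynomials of independent integer random variables

A random variable is *$\alpha$-balanced* if each value in its support has probability at least $\alpha$. A function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Examples are subgraph counts in inhomogeneous random graphs and the number of constraints satisfied by a random assignment.

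A *$k$-quadratic* is a variable
$$S=c_0+\sum_i b_ix_i+\sum_{i<j}a_{ij}x_ix_j,$$
where $x$ is uniform on $\{\pm1\}^n$ and all coefficients are integers in $[-k,k]$. It is the energy of a random configuration of an arbitrary spin system with bounded integer couplings.

Already $1$-quadratics are arithmetically intricate. A clique gives a law supported on an affine image of the squares. A complete bipartite graph gives a law supported on a multiplication table. Disjoint graphs of very different sizes superimpose any number of such patterns.

**The main learning results.** Nevertheless, few samples are needed. Throughout, $0<\epsilon<1/2$.

**Theorem 1.1 (Main Learning Result).** *Let $S=f(X_1,\dots,X_n)$, where $f$ is an unknown real function of degree at most $d$ and the $X_i$ are independent and $\alpha$-balanced, with unknown laws.*

1. *If $S$ is integer valued and $|S|\le M$, where $M\ge2$, then $S$ can be learned from*
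$$N=O\!\left(\frac{\log(M/\epsilon)}{\alpha\epsilon}\right)^{2d}\cdot\frac{\log M}{\epsilon^2}$$
*samples in time $2^{O(N)}$.*
2. *If $S$ has Shannon entropy at most $H$, where $H\ge1$, then $(H/\alpha\epsilon)^{O(d)}$ samples suffice, whatever $n$ and the coefficients are.*

For $M=\mathrm{poly}(n)$ and fixed $d,\alpha,\epsilon$, this is $O(\log^{2d+1}n)$ samples. Observation 1.5 gives a lower bound of $\Omega(\log^{d-1}n)$. For $k$-quadratics we find the exact order.

**Theorem 1.2.** *For fixed $k$ and $\epsilon$, every $k$-quadratic can be learned from $O(\epsilon^{-2}\log n)+O_{k,\epsilon}(1)$ samples in time $\mathrm{poly}(n)$. Every algorithm needs $\Omega(\log n)$ samples, even for $k=1$ and $\epsilon=1/3$.*

### 1.2 Prior work and our techniques

The successors of [DDO+13] gave optimal bounds for sums [DKS16] and treated summands with sparse or unbounded supports [DLS18, KSZ22]. For a *known* function of an unknown product distribution on $n$ bits, [DDS11] gave a bound of $\tilde O(n/\epsilon^2)$ samples. Local estimates for quadratic polynomials are known under hypotheses such as robustly large rank or the Ramsey property [KS20, KSSS23]. A learner for the whole class cannot assume these.

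A *minor* of a function $f$ on $\{\pm1\}^n$ is a function $u\mapsto f(\sigma_1u_{h(1)},\dots,\sigma_nu_{h(n)})$ on $\{\pm1\}^m$, where $h:[n]\to[m]$ and $\sigma\in\{\pm1\}^n$. Taking a minor does not raise the degree.

**Theorem 1.3.** *Let $f$ be any function on $\{\pm1\}^n$, and let $H$ be the entropy of $f(x)$. For a uniformly random minor $g$ on $m$ variables,*
$$\mathbf E\, d_{\rm TV}(f(x),g(u))=O(H/\sqrt m).$$

Write $Z_N$ for a sum of $N$ independent uniform signs, and call it a *centered binomial*. Logarithms are to base 2.

**Theorem 1.4 (Main Structural Result).** *Fix $k$, let $n$ be large, and put $K=\lceil2^{\sqrt{\log\log n}}\rceil$. There is a family of $2^{K^{O(1)}}$ random variables, each a rational quadratic polynomial in $K^{O(1)}$ independent centered binomials, such that every $k$-quadratic on $n$ variables is $O(1/K)$-close to a translate of a member of the family.*

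Since $K^{O(1)}=(\log n)^{o(1)}$, almost all of the information in the law of a $k$-quadratic lies in one additive constant.

Several ingredients are borrowed.

- That a random minor samples a fixed set with small *additive* error, by hypercontractivity, is shown in [ABPSS24]. Gaussian counterparts appear in [GKR18, Wan26], and [CGG24] reduces the inputs of polynomials over $\mathbb F_2$ by hashing. Theorem 1.3 needs a *relative* error bound for exponentially small sets.
- Section 4.2 uses decoupling [CTV06], families of nonsingular submatrices as in [KS20], the circle method, and the Bézout argument of [DDO+13].

**The idea behind Theorem 1.4.** Let $s$ be the largest scale at which $S$ is nearly shift invariant along a progression of small step. We prove that the coefficient matrix lies within distance about $s$ of a matrix of rank $K^8$.

Suppose that the error of low-rank approximation fails to drop when the rank is raised. We then plant groups of variables whose joint flips leave the low-rank part fixed, and show that these flips make $S$ smooth. So the error keeps dropping until it reaches $s$.

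Thus $S$ is a function of a few linear forms and of a remainder which matters only coarsely. After smoothing the linear forms as well, the relevant information has entropy $K^{O(1)}$, and Theorem 1.3 compresses it.

**The structure of our hypotheses.** In Theorem 1.1 the hypothesis is a degree-$d$ function of a few uniform variables. In Theorem 1.2 it is a tabulated translate of a member of the family in Theorem 1.4.

### 1.3 Discussion: how far can the bounds be improved?

Some balance condition is necessary: $\sum_i iX_i$ with arbitrary Bernoulli $X_i$ requires $\Omega(n)$ samples [DDS12]. Appendix A proves the following.

**Observation 1.5.**

1. *For fixed $d\ge2$, learning degree-$d$ polynomials with $0/1$ coefficients of uniform $0/1$ bits to accuracy $2^{-d-1}$ requires $\Omega(\log^{d-1}n)$ samples.*
2. *Learning $1$-quadratics to accuracy $1/3$ requires $\Omega(\log n)$ samples.*
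3. *For every large $\ell$ there is a function of entropy $O(\ell)$ such that every minor with error below $1/3$ has $\Omega(\ell^2)$ variables.*

We do not determine the exponent between $d-1$ and $2d+1$, and the algorithm of Theorem 1.1(1) takes quasi-polynomial time. We also leave open whether Theorem 1.4 extends to higher degrees.

## 2 Definitions and Basic Tools

### 2.1 Definitions

We write $e(t)=e^{2\pi it}$, $\|t\|$ for the distance from a real number $t$ to $\mathbb Z$, and $|v|$ for Euclidean length. Distances between matrices are in Frobenius norm. We use $|\cos\pi t|\le e^{-\|t\|^2}$ freely.

### 2.2 Basic results from probability

For mass functions $f,g$ and a finite set $\mathcal I$, Cauchy–Schwarz gives
$$\|f-g\|_1\le f(\mathcal I^c)+g(\mathcal I^c)+|\mathcal I|^{1/2}\|f-g\|_2.\tag{1}$$
By unimodality, for integer $h$,
$$d_{\rm TV}(Z_N,Z_N+2h)\le |h|/\sqrt{N+1}.\tag{2}$$

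**Fact 2.1.** *Let $X$ have independent $\alpha$-balanced coordinates. Let $X'$ keep each coordinate with probability $\rho$ and resample it otherwise. If $\Pr[X\in A]=p$, then $\Pr[X,X'\in A]\le p^{2-2\rho/\alpha}$.*

For $\rho<\alpha$, the General Hypercontractivity Theorem [O'D14, Ch. 10] gives the stronger bound $p^{2/(1+\rho/\alpha)}$. For $\rho\ge\alpha$ the claim is trivial.

**Fact 2.2.** *For real $c_p$, symmetric real $g_{pp'}$, uniform signs $z_p$ and a uniformly random index set $I$,*
$$\Big|\mathbf E\,e\Big(\sum_pc_pz_p+\sum_{p<p'}g_{pp'}z_pz_{p'}\Big)\Big|^2\le\mathbf E\exp\Big(-\sum_{p\in I}\Big\|4c_p+4\sum_{p'\notin I}g_{pp'}z_{p'}\Big\|^2\Big).$$

*Proof.* Expand the square using two independent strings, and let $I$ be the set where they differ. The difference of the phases is $2\sum_{p\in I}z_p(c_p+\sum_{p'\notin I}g_{pp'}z_{p'})$. Average over $z_I$. ∎

**Fact 2.3.** *Let $\nu\sim\mathrm{Bin}(N,1/2)$, $M\ge1$, $\delta>0$ and $\delta+N^{-1/2}\le1/M$. If $\|q\theta\|>M\delta/\sqrt N$ for all $1\le q\le M$, then $\Pr[\|\theta\nu+b\|\le\delta]=O(1/M)$ for every real $b$.*

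*Proof.* Put $Q=\sqrt N/(M\delta)$. Dirichlet's theorem gives a reduced $a/q$ with $q\le Q$ and $|q\theta-a|\le1/Q$. By hypothesis $q>M$. Any $q$ consecutive integers contain $O(1+q\delta)$ solutions. By unimodality the probability is $O((1+q\delta)(1/q+N^{-1/2}))=O(1/M)$. ∎

We also use three published results.

- **Finner's inequality** [Fin92]. If nonnegative $F_p$ are functions of independent variables, each variable entering at most $D$ of them, then $\mathbf E\prod F_p\le\prod(\mathbf EF_p^D)^{1/D}$.
- **Column selection** [DRVW06]. Every real matrix has at most $r$ columns such that projection onto their span has squared error at most $r+1$ times that of the best rank-$r$ approximation.
- **Minimum distance estimation** [DL01, Chs. 4, 6]. Suppose the target is $O(\epsilon)$-close to a class $\mathcal C$ of mass functions. Then it can be learned to accuracy $O(\epsilon)$ from $O(V/\epsilon^2)$ samples, where $V$ is the VC dimension of the sets $\{f>g\}$ with $f,g\in\mathcal C$. For a finite tabulated class, $V=O(\log|\mathcal C|)$ and the time is polynomial.

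## 3 A Useful General Principle: Few Variables Suffice

*Proof of Theorem 1.3.* Consider a level set of $f$ of probability $p\le1/2$. Put $\lambda=\ln(1/p)$, and let $\hat p$ be its probability under the minor. Then $\mathbf E\hat p=p$.

For fixed $u,u'$, the two resulting inputs of $f$ are uniform strings with correlation $\rho=\langle u,u'\rangle/m$. Fourier expansion gives
$$\mathbf E\hat p^2=p^2\,\mathbf E\sum_jW_j\rho^j,\qquad W_0=1,\quad W_j\ge0.$$
By Fact 2.1, $\sum_jW_jt^j\le e^{4\lambda t}$ for $t\in[0,1]$. Taking $t=\max(|\rho|,1/(4\lambda))$ gives
$$\sum_{j\ge2}W_j|\rho|^j\le(\rho/t)^2e^{4\lambda t}\le16\lambda^2\rho^2e^{1+4\lambda|\rho|}.$$

Now $\rho$ is an average of $m$ uniform signs. So the term $j=1$ has mean zero, and $\mathbf{Var}\,\hat p=O(p^2\lambda^2/m)$ if $\lambda\le\sqrt m$. Hence $\mathbf E|\hat p-p|=O(p\lambda/\sqrt m)$. This also holds for $\lambda>\sqrt m$, since $\mathbf E|\hat p-p|\le2p$.

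Sum over level sets. At most one has $p>1/2$, and its error is at most the sum of the others. ∎

For general variables, take independent copies $X^{(1)},\dots,X^{(b)}$ of $X$ and a uniform $h:[n]\to[m]$. For $u\in[b]^m$, let $g(u)$ be the value of $f$ at the point whose $i$th coordinate is $X_i^{(u_{h(i)})}$.

**Theorem 3.1.** *Let $X$ have independent $\alpha$-balanced coordinates, and let $f(X)$ have entropy $H$ and at most $R$ values. Let $\lambda\ge1+\min\{H/\epsilon,\ln(R/\epsilon)\}$, $m=\lceil2\lambda/\alpha\rceil$ and $b=\lceil4\lambda/(\alpha\epsilon^2)\rceil$. For uniform $u$, $\mathbf E\,d_{\rm TV}(f(X),g(u))\le2\epsilon$.*

*Proof.* Values of probability below $e^{-\lambda}$ have total mass at most $\epsilon$. For any other value, define $p$ and $\hat p$ as before. Two seeds agree in $J\sim\mathrm{Bin}(m,1/b)$ places, so Fact 2.1 gives
$$\mathbf E\hat p^2/p^2\le\mathbf Ee^{2\lambda J/(\alpha m)}\le e^{4\lambda/(\alpha b)}\le1+2\epsilon^2.$$
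Thus $\mathbf E|\hat p-p|\le2\epsilon p$. Sum over values. ∎

## 4 Proof of Main Structural Result

### 4.1 Preparatory work

Subtract the constant term and multiply the linear terms by a new sign. We may then assume $S=\frac12x^{\mathsf T}Ax$, with $A$ symmetric and zero on the diagonal. Put
$$T=K^5,\qquad\Lambda=2^{K^{20}}.$$
A number is *moderate* if its absolute value is at most $2^{K^{O(1)}}$. Moderate numbers are $n^{o(1)}$, and $\log n\le2^K$. We write $X\lesssim Y$ for $X\le2^{O(K^{14})}Y$; the hidden factor is $\Lambda^{o(1)}$.

**Definition 4.1.** Let $s\ge1$ be the largest integer for which some integer $1\le q\le\Lambda$ satisfies
$$d_{\rm TV}(S,S+qh)\le1/K\quad\text{for all integers }|h|<s.$$
Let $\tau(r,w)$ be the infimum of the distance from $A$ to real matrices of rank at most $r$, where diagonal entries are ignored and up to $w$ rows may be deleted.

Clearly $s\le n^3$ and $\tau(r,w)\le kn$. By symmetry, deleted rows can be recovered from the corresponding columns, apart from a $w\times w$ block. Hence
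$$\tau(2r,0)\le2\tau(r,w)+kw.\tag{3}$$

Sections 4.2 and 4.3 prove the following.

**Proposition 4.2.** *The ratio $\tau(K^8,0)/s$ is moderate.*

**Lemma 4.3.** *Let $\tau>\tau(r,w)$. There are a set $U$ omitting at most $w+r$ indices, row vectors $v_i\in\{-k,\dots,k\}^r$ and $\rho_i\in\mathbb R^n$ for $i\in U$, and a real matrix $X$, such that*
$$a_{ij}=(v_iX)_j+\rho_{ij}\ \ (j\ne i),\qquad\rho_{ii}=0,\qquad\sum_{i\in U}|\rho_i|^2\le(r+1)\tau^2.$$

*Proof.* Fill in the diagonal from a nearly optimal approximation and apply column selection. Delete the at most $r$ rows that meet the selected columns on the diagonal. Let $v_i$ list the entries of row $i$ in those columns. ∎

Indices with the same *type* $v_i$ form a *class*.

### 4.2 Large rank forces smoothness

**Lemma 4.4.** *Let $\Gamma\ge\Lambda$ and $\Gamma^{100K}\le\tau\le n^2$. Let $B$ be an integer matrix with rows $b_p$ and entries at most $2^{2K^4}$ in absolute value. Suppose its squared distance from rank $2T$ is at least $\tau^2/\Gamma$. Let numbers $w_p$ satisfy*
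$$|b_p|^2\le w_p\le\tau^{2-1/K},\qquad\sum_pw_p\le\Gamma\tau^2.$$
*Then there is a positive integer $q\le2^{4K^9}$, depending only on these data, with the following property. Let $z,y,y'$ be independent uniform sign vectors, and let*
$$P=P_0(y,y')+\sum_pz_p(b_p\cdot y+b_p'\cdot y')+\sum_{p<p'}g_{pp'}z_pz_{p'},$$
*where $P_0,b',g$ are integer valued and $|b_p|^2+|b_p'|^2+\sum_{p'\ne p}g_{pp'}^2\le w_p$. Then $d_{\rm TV}(P,P+qh)\le2^{-K}$ for all integers $|h|\le\tau/\Gamma^9$.*

*Proof.* Note that $\Gamma=\tau^{o(1)}$. By Chebyshev, $|P-P_0|\le\Gamma\tau$ except with probability $1/\Gamma$. So whenever we condition on variables including $y,y'$, we may use (1) with $|\mathcal I|=O(\Gamma\tau)$, at average cost $O(1/\Gamma)$.

Call row $p$ *dense* if $|b_p|^2>\tau^{0.01}$. Call it *sparse* if it is not dense and $w_p\le\tau^{0.02}$. The other rows have total squared length at most $\Gamma\tau^{1.99}$. Hence either the dense rows or the sparse rows form a family $\mathcal R$ at squared distance at least $\tau^2/(3\Gamma)$ from rank $T$.

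**Extracting nonsingular submatrices.** Choose $T$ rows of $\mathcal R$ in succession. A row is eligible if its squared distance from the span of the earlier choices is at least $|b_p|^2/(6\Gamma^2)$. Eligible rows always have total squared length at least $\tau^2/(6\Gamma)$. Pick one with probability proportional to $|b_p|^2$. In this process row $p$ is chosen with probability at most $6T\Gamma|b_p|^2/\tau^2$.

The chosen rows have Gram determinant at least $(6\Gamma^2)^{-T}\prod|b_p|^2$. Collect equal columns of these $T$ rows into groups. By Cauchy–Binet, some $T$ groups, of sizes $n_a$, give a nonsingular matrix with
$$\prod_an_a\Big/\prod_p|b_p|^2\ge\Gamma^{-3T}.$$

Among its nonsingular square submatrices choose $G$, of order $t$ and with row set $J$, to maximize $\Gamma^{6t}\prod_an_a/\prod_{p\in J}|b_p|^2$. Here $a$ ranges over the columns of $G$.

A nonzero entry $G_{pa}$ forces $n_a\le|b_p|^2$, so the ratio of products is at most $1$. Therefore $t\ge T/2$. Comparing with the submatrix that omits row $p$ and column $a$ gives
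$$\mathrm{adj}(G)_{ap}\ne0\ \Longrightarrow\ |b_p|^2\le\Gamma^6n_a.\tag{4}$$

Call $J$ together with these column groups a *frame*. There are $\lesssim1$ possible matrices $G$, and we condition on the most likely one. This yields a random frame with a fixed $G$ and
$$\Pr[p\in J]\le\Gamma^2|b_p|^2/\tau^2.\tag{5}$$

Put $\Delta=|\det G|\le2^{3K^9}$. Given a frame, let $\nu_a\sim\mathrm{Bin}(n_a,1/2)$ count the positive signs of $y$ in group $a$. After fixing the other coordinates of $y$,
$$(b_p\cdot y)_{p\in J}=2G\nu+\text{const},\qquad\sum_{p\in J}\mathrm{adj}(G)_{ap}\,b_p\cdot y=\pm2\Delta\nu_a+\text{const}.\tag{6}$$

**The sparse case.** Take $q=16\Delta$. Condition on $y$, $y'$ and the $z_p$ outside $\mathcal R$. For $p\in\mathcal R$, the linear coefficient $c_p$ of $z_p$ is $b_p\cdot y$ plus a term independent of $y$, and $|c_p|\le\tau^{0.02}$.

Call a frame *useful* if
$$\sum_{p\in J}c_p^2/|b_p|^2\ge\Gamma^{-7}\quad\text{and}\quad\gcd(c_p:p\in J)\mid2\Delta.$$
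Each frame is useful except with probability $2^{-T/5}$ over $y$. To see this, consider $Y_a=\sum_p\mathrm{adj}(G)_{ap}c_p$. By (6) these are conditionally independent, and each has the form $\pm2\Delta\nu_a+\text{const}$.

- Each $|Y_a|$ is at least $\sqrt{n_a}/10$ with probability at least $1/2$. By (4), one such event implies the first condition.
- Except with probability $2^{-\lfloor t/2\rfloor}$, one of the first $\lfloor t/2\rfloor$ values $Y_a$ is nonzero. It has $O(\log n)$ prime power divisors. Any of them that does not divide $2\Delta$ divides each later $Y_a$ with probability at most $1/2$. A union bound gives the second condition.

So, except with probability $2^{1-T/5}$ over $y$, the random frame is useful with probability at least $1/2$. Fix such a $y$. By (5),
$$\sum_{p\in\mathcal R}c_p^2\ge\tau^2/(2\Gamma^9).$$

Call a value *common* if at least $\tau$ of the $c_p$ equal it. At most $3\tau^{1.02}$ rows have other values, so by (5) some useful frame has only common values. Bézout's identity then expresses $2\Delta$ as an integer combination of common values. Reducing all other multipliers modulo the value of largest magnitude makes their total absolute value at most $\tau^{0.03}$.

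Let $\phi$ be the conditional characteristic function of $P$, and apply Fact 2.2. Each pair $(1_{p\in I},z_p)$ enters at most $D=2\tau^{0.02}$ terms of the exponent. The sum $\sum_{p'\notin I}g_{pp'}z_{p'}$ is symmetric and independent of $1_{p\in I}$. So the $p$th term is at least $\|8\theta c_p\|^2/4$ with probability at least $1/4$. Finner's inequality gives
$$|\phi(\theta)|^2\le\exp\Big(-\Omega\Big(\sum_p\min\{\|8\theta c_p\|^2,1/D\}\Big)\Big).$$

Put $u=\|q\theta\|$. There are two ranges.

- If $u\ge\tau^{-0.1}$, some common value $c$ has $\|8\theta c\|\ge\tau^{-0.13}$. The sum is then at least $\tau^{0.7}$.
- Otherwise $\|8\theta c_p\|\ge u|c_p|/(2\Delta)$ for all $p$. The sum is then at least $u^2\tau^2/\Gamma^{10}$.

Consequently
$$\int_0^1|\phi(\theta)|^2|1-e(qh\theta)|^2\,d\theta=O(h^2\Gamma^{15}/\tau^3).$$
Parseval and (1) finish this case.

**The dense case.** For a set $F$ of rows, let $\phi_F$ be the characteristic function of $P$ conditional on everything except $z_F$. Expand $|\phi_F|^2$, average over $y$, and apply Cauchy–Schwarz. With $\tilde y$ an independent copy of $y$, this gives
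$$\big(\mathbf E|\phi_F(\theta)|^2\big)^2\le\mathbf E\exp\Big(-\sum_{p\in F}\|2\theta\,b_p\cdot(y-\tilde y)\|^2\Big).\tag{7}$$

*Frequencies far from rationals.* Let $F$ be all rows, and write $\phi=\phi_F$. By (5), the sum in (7) is at least the average over frames of
$$\frac{\tau^2}{\Gamma^2}\sum_{p\in J}\frac{\|2\theta\,b_p\cdot(y-\tilde y)\|^2}{|b_p|^2}.$$
Apply Jensen's inequality, then (4) and (6). The right side of (7) is at most the supremum, over frames and real shifts $\xi_a$, of
$$\prod_a\mathbf E\exp\Big(-\frac{\tau^2\|4\Delta\theta\nu_a+\xi_a\|^2}{\Gamma^9n_a}\Big).$$
Here $\tau^{0.009}\le n_a\le\tau^{2-1/K}$. Each factor is at most $e^{-\Gamma}+\Pr[\|4\Delta\theta\nu_a+\xi_a\|\le\Gamma^5\sqrt{n_a}/\tau]$.

Define
$$\mathfrak M(M)=\{\theta:\|4\Delta q'\theta\|\le M\Gamma^5/\tau\text{ for some }1\le q'\le M\}.$$
This set has measure at most $2M^2\Gamma^5/\tau$. For $\Gamma\le M\le\tau^{1/(4K)}$, Fact 2.3 gives $\mathbf E|\phi|^2\le(C/M)^{T/4}$ outside $\mathfrak M(M)$, with $C$ absolute. Summing over dyadic $M$,
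$$\int_{\mathfrak M(\Gamma)^c}\mathbf E|\phi|^2\le\frac1{\Gamma^3\tau}.\tag{8}$$

*Frequencies near rationals.* Let $\mathcal Z$ consist of the $\zeta\in\mathbb R/\mathbb Z$ with $4\Delta q'\zeta=0$ for some $1\le q'\le\Gamma$. There are at most $\Gamma^3$ of them, with denominators at most $\Gamma^2$. The set $\mathfrak M(\Gamma)$ lies within $\omega=\Gamma^6/\tau$ of $\mathcal Z$.

Rescale a fixed Schwartz function to obtain a kernel $\kappa$ on $\mathbb Z$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\omega,\omega]$, and vanishes off $[-2\omega,2\omega]$. It satisfies
$$\|\kappa\|_1=O(1),\qquad\|\kappa(\cdot-j)-\kappa\|_1=O(\omega|j|).$$
Put $\kappa_\zeta(j)=e(-\zeta j)\kappa(j)$, and write the mass function $f$ of $P$ given $y,y'$ as
$$f=\sum_{\zeta\in\mathcal Z}f*\kappa_\zeta+f_0.$$
The Fourier supports of the $\kappa_\zeta$ are disjoint. So by (8), $f_0$ has expected $\ell_1$ norm $O(1/\Gamma)$ on any $O(\Gamma\tau)$ points.

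Let $d_1\mid\dots\mid d_t$ be the invariant factors of $G$, and take $q=4d_{\lceil t/2\rceil}$. Then
$$q\le4\Delta^{2/t}\le2^{5K^4}.$$
Let $o(\zeta)$ be the order of $q\zeta$ in $\mathbb R/\mathbb Z$. Under a shift by $qh$, the at most $q$ terms with $o(\zeta)=1$ change by a total of $O(q^2\omega|h|)=O(1/\Gamma)$. It remains to show that the other terms are small.

By (5) we can greedily choose $\lceil\Gamma^5\rceil$ frames with disjoint row sets. Let $F$ now be their union. The part of $P$ involving $z_F$ has second moment at most $\tau^{2-1/(2K)}$, and $\kappa$ changes little under shifts of this size. Conditioning on everything except $z_F$ therefore gives
$$\mathbf E\|f*\kappa_\zeta\|_1=O\big(\mathbf E|\phi_F(\zeta)|+\Gamma^{-5}\big).$$

At $\theta=\zeta$, each nonzero term of the sum in (7) is at least $\Gamma^{-4}$. By Hölder's inequality over the chosen frames, the right side of (7) is at most $e^{-\Gamma}$ plus the largest point probability of $4\zeta G\nu$ modulo $1$ in any frame.

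By (2), $\nu$ is $\Gamma^{-20}$-close to uniform modulo the denominator of $\zeta$. By the Smith normal form, the group $4\zeta G\mathbb Z^t$ modulo $1$ has at least $o(\zeta)^{t/2}$ elements. Hence
$$\mathbf E|\phi_F(\zeta)|=O\big(o(\zeta)^{-T/16}+\Gamma^{-5}\big).$$
At most $qj$ frequencies have $o(\zeta)=j$. The terms with $o(\zeta)\ge2$ therefore contribute
$$O\Big(q\sum_{j\ge2}j^{1-T/16}+\Gamma^{-2}\Big)=O(2^{-T/20}).$$
This finishes the dense case. ∎

### 4.3 Neutralizing the low-rank part

**Lemma 4.5.** *Let $r\le K^8$, $\tau=\tau(r,w)$ and $\tau'=\tau(r+3T,\,w+\tau^{2/K})$. If $\tau'>0$, then*
$$\tau\le s\,(\Lambda\tau/\tau')^{700K}.$$

*Proof.* Put $\Gamma_0=\Lambda\tau/\tau'$ and $\beta=\Gamma_0^{-2}$. We may assume $\tau\ge\Gamma_0^{700K}$.

Apply Lemma 4.3 with $2\tau$. Delete the rows with $|\rho_i|^2>\tau^{2-1.5/K}$, and then the classes with fewer than $\beta^{-2}$ members. At most $w+\tau^{2/K}$ rows are now missing. Let $n_v$ be the size of the class of type $v$.

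**Relations between types.** Go through the classes in order of decreasing size. Call a type *basic* if it and the earlier basic types satisfy no nontrivial integer relation with coefficients at most $h_0=2^{K^4}$ in absolute value. There are fewer than $r+T$ basic types, by pigeonhole, because
$$h_0^{r+T}>(3k(r+T)h_0)^r.$$
So each type has a relation
$$\lambda_vv=\sum_{a\text{ basic}}\lambda_{va}a,\qquad1\le\lambda_v\le h_0,\quad|\lambda_{va}|\le h_0,$$
which uses only types with $n_a\ge n_v$. For basic $v$ we use the relation $v=v$.

A *move of type $v$* has $\lambda_v$ positive slots, to be filled from class $v$. For each basic $a$ it also has $|\lambda_{va}|$ slots of sign $-\mathrm{sgn}\,\lambda_{va}$, to be filled from class $a$. Its signed sum of types is zero, and it has at most $\mu=(r+T+1)h_0$ slots.

**Planting moves.** Let $N=2^{K^{10}}$. For each $j\in[N]$ and each type $v$, draw a list of $\lceil\beta n_v\rceil$ independent uniform members of the class. An entry is *clean* if its index occurs in no other entry of any list.

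*System $j$* has $\lceil\beta^2n_v\rceil$ moves of each type $v$. Assign their slots uniformly to distinct entries of the $j$th lists. This is possible because class $v$ receives $\lesssim\beta^2n_v$ slots. Keep a move if all its entries are clean.

The kept moves give vectors $m_p\in\{0,\pm1\}^n$ with disjoint supports. Define $\tilde x=\sum_pz_pm_p$ on these supports, with uniform signs $z_p$, and use independent uniform signs elsewhere.

For every move let $\tilde b_p$ be the signed sum of the $\rho_i$ over its slots. For a kept move, $Am_p=\tilde b_p$ outside the support of $m_p$. Thus, for any one system, $\frac12\tilde x^{\mathsf T}A\tilde x$ has the form in Lemma 4.4:

- $z$ consists of the signs of that system's kept moves;
- $y$ consists of the unlisted variables, and $y'$ of all remaining signs;
- $b_p$ is $\tilde b_p$ restricted to the unlisted indices;
- $w_p=\mu|\tilde b_p|^2$.

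The entries of $B$ are at most $k\mu\le2^{2K^4}$ in absolute value, and $w_p\le\tau^{2-1/K}$.

Call a system *good* if $\sum w_p\le\tau^2$ and $B$ has squared distance at least $\beta^2\tau'^2/4$ from rank $2T$. A good system satisfies the hypotheses of Lemma 4.4 with $\Gamma=\Gamma_0^7$.

**Each system is good with probability $1-o(1)$.** Before conditioning on the lists, its slots are independent. Since $\mathbf E\sum_p|\tilde b_p|^2\lesssim\beta^2\tau^2$, the first condition follows from Markov's inequality.

Let $\Pi$ be an orthogonal projection with kernel of dimension at most $2T$. Let $\bar\rho_v$ be the mean of $\rho_i$ over class $v$. Splitting into mean and variance shows that a move of type $v$ has
$$\mathbf E|\Pi\tilde b_p|^2\ge\frac1{n_v}\sum_{i:v_i=v}\Big|\Pi\Big(\rho_i-\sum_a\frac{\lambda_{va}}{\lambda_v}\bar\rho_a\Big)\Big|^2.$$
Off the diagonal, row $i$ of $A$ differs from the vector in parentheses by a combination of the vectors $aX+\bar\rho_a$. There are fewer than $r+T$ of these. So the definition of $\tau'$ gives
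$$\mathbf E\sum_p|\Pi\tilde b_p|^2\ge\beta^2\tau'^2.$$

Let $\Sigma=\sum_p\tilde b_p\otimes\tilde b_p$. Both $\mathbf E\|\Sigma-\mathbf E\Sigma\|_F^2$ and $\mathbf{Var}(\mathrm{tr}\,\Sigma)$ are at most $\sum_p\mathbf E|\tilde b_p|^4\lesssim\tau^{4-1.5/K}$. Moreover,
$$\sum_p|\Pi\tilde b_p|^2=\mathrm{tr}\,\Sigma-\langle\Sigma,I-\Pi\rangle,\qquad\|I-\Pi\|_F\le\sqrt{2T}.$$
With probability $1-o(1)$, this sum therefore exceeds $\beta^2\tau'^2/2$ for all $\Pi$ simultaneously.

Passing to $B$ removes rows and columns. Given that a slot has index $i$, its move is discarded with probability $\lesssim\beta$, and any other given index is listed with probability $\lesssim\beta$. Since $\rho_{ii}=0$, the removed entries have expected squared norm
$$\lesssim\beta^3\tau^2=\beta^2\tau'^2/\Lambda^2.$$
Markov's inequality gives the second condition.

**Fixing one modulus.** With probability $1-o(1)$, at least half of every list is clean. Fix lists with this property for which the conditional expected number of good systems is at least $N/2$.

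The systems are now independent, and each good one determines its own modulus in Lemma 4.4. Some $q\le2^{4K^9}$ is the modulus of at least $2^K$ good systems in expectation. By independence, it is the modulus of at least one, except with probability $\exp(-2^K)$.

Hence shifting $\frac12\tilde x^{\mathsf T}A\tilde x$ by $qh$ changes its law by $O(2^{-K})$ whenever $|h|\le\tau/\Gamma_0^{63}$.

**Planting is almost invisible.** Condition on $z$ and on which slots land on clean entries. Different lists are then independent, and the law of $\tilde x$ on the clean entries of one list is exchangeable. Its distance from uniform is therefore the distance between the laws of the coordinate sums.

Suppose a list of type $v$ has $M$ planted signs, with sum $\sigma$. By (2), this distance is $O((|\sigma|+\sqrt M)/\sqrt{\beta n_v})$. Here $M\lesssim\beta^2n_v$ and $\mathbf E_z\sigma^2\le\mu M$. Summing over lists gives $d_{\rm TV}(\tilde x,x)\lesssim\sqrt\beta$.

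It follows that $s\ge\tau/\Gamma_0^{63}$. ∎

*Proof of Proposition 4.2.* Put $s_*=s\Lambda^{700K}$ and $D(r,w)=\log\max\{1,\tau(r,w)/s_*\}$. One application of Lemma 4.5 multiplies $D$ by at most $1-1/(700K)$.

Start from $(r,0)$ and apply the lemma $J=\lceil700K\ln K\rceil$ times. This divides $D$ by at least $K$ and deletes at most $J\tau(r,0)^{2/K}$ rows. By (3),
$$D(2r+6TJ,0)\le\frac2KD(r,0)+2\log K.$$
Initially $D(0,0)\le2\log n$. After $\lceil\log K\rceil+2$ such rounds, $D=O(\log K)$. Throughout, the rank is $O(KTJ)\le K^8$. ∎

### 4.4 The structural result

We need one more piece of linear algebra.

**Lemma 4.6.** *Let $v_i\in\mathbb Z^r$ have moderate entries, with $r\le K^{O(1)}$. There are classes $B_1,\dots,B_\ell$ with types $u_1,\dots,u_\ell$, where $\ell\le r$, and moderate integers $\Delta\ge1$ and $C_{ia}$, such that:*

- *$\Delta v_i=\sum_aC_{ia}u_a$ for all $i$;*
- *for $i\in B_a$, the only nonzero coefficient is $C_{ia}=\Delta$;*
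- *$\sum_iC_{ia}^2/|B_a|$ is moderate.*

*Proof.* Choose a linear basis greedily, in order of decreasing class size, and use Cramer's rule. A class uses $u_a$ only if its size is at most $|B_a|$. The number of classes is moderate. ∎

*Proof of Theorem 1.4.*

**An exact decomposition.** Apply Lemma 4.3 with $r=K^8$, using Proposition 4.2. Remove singleton classes from $U$, so that $|U^c|$ is still moderate. Then apply Lemma 4.6.

Let $X'_a$ be a point of $\{-k,\dots,k\}^n$ nearest to $u_aX$. In each column, at least half the rows of $B_a$ are off the diagonal. Hence
$$|B_a|\,|X_a'-u_aX|^2\le2\sum_{i\in B_a}|\rho_i|^2.$$
So on the rows in $U$, the integer matrix $\Delta A-CX'$ has off-diagonal norm at most a moderate multiple of $s$.

Recover the other rows by symmetry, as in (3). This writes $2\Delta S$ as a sum of at most $r$ products of integer linear forms, a constant, and a remainder. Apply Lemma 4.6 again, now to the vectors of coefficients of the $x_i$ in these forms. We obtain
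$$S=\big(c+F(L_1,\dots,L_\ell)+R\big)/\Delta_0,\qquad\ell\le2K^8,\tag{9}$$
with the following properties.

- The integer $\Delta_0$ and the integer coefficients of the quadratic form $F$ are moderate, and $c$ is an integer with $|c|\le n^2$.
- $R$ is a multilinear integer quadratic form in $x$, and $\mathbf ER^2/s^2$ is moderate.
- Each $L_a$ is an integer linear form with a private set $B_a$ of variables. These have a common moderate coefficient $\Delta'\ge1$ in $L_a$ and occur in no other $L_{a'}$. The ratio $\mathbf EL_a^2/|B_a|$ is moderate.

**Adding binomial noise.** Write $V=(V_0,\dots,V_\ell)=(R,L_1,\dots,L_\ell)$. Take $q$ from Definition 4.1. Put $q_0=\Delta_0q$, and $q_a=4q_0\Delta'$ for $a\ge1$.

Let $W\ge2^K$ be a sufficiently large moderate number. Let $N_0$ be the largest power of two not exceeding $(s/K)^2$. For $a\ge1$, let $N_a$ be the largest not exceeding $|B_a|/W^5$. In either case use $0$ if the bound is below $1$.

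We claim that adding independent noise $q_aZ_{N_a}$ to every $V_a$ changes the law of (9) by $O(1/K)$. For $a=0$ this follows from the definition of $s$.

Now suppose that this first noise is present, and let $a\ge1$ have $N_a>0$. By averaging, choose $I\subseteq B_a$ of size $\lfloor|B_a|/W\rfloor$ such that the sum $R_I$ of the monomials of $R$ meeting $I$ has $\mathbf ER_I^2\le2\mathbf ER^2/W$.

Replace $R_I$ by its least absolute residue modulo $2q_0$. By (2), this changes the joint law of $(R+q_0Z_{N_0},L)$ by at most
$$\mathbf E|R_I|/\sqrt{N_0+1}\le W^{-1/4}.$$
After fixing $x$ outside $I$, this vector depends on $x_I$ only through $Y=\sum_{i\in I}x_i$ and $R_I\bmod2q_0$. The variable $Y$ enters only through $L_a=\Delta'Y+\text{const}$.

For every integer $j$, Fact 2.2 gives
$$\big|\mathbf E\,e\big(\xi Y+jR_I/(2q_0)\big)\big|^2\le\exp\big(-\Omega(|I|\,\|4q_0\xi\|^2/q_0^2)\big).$$
Indeed, multiplying each phase on the right side of Fact 2.2 by $q_0$ removes the contribution of $R_I$.

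By Parseval on $\mathbb Z\times\mathbb Z_{2q_0}$, shifting $Y$ by $4q_0h$ changes the law of $(Y,R_I\bmod2q_0)$ by $O(h^2q_0^3|I|^{-3/2})$ in squared $\ell_2$ norm. Apply (1) with $O(q_0W\sqrt{|I|})$ points. The change in total variation is $O(W^{-1/4})$ for $|h|\le\sqrt{|I|}/W$.

The variable $Z_{N_a}$ lies in this range except with probability $O(W^{-2})$. Convolution does not increase total variation distance, so these errors add over $a$. The claim follows.

**Compressing.** Put $h_a=1+\lfloor\sqrt{N_a}/W\rfloor$, and define a rounding map
$$\pi_a(v)=v-2q_a\big(\lfloor v/(2q_a)\rfloor\bmod h_a\big).$$
In the presence of the noise, (2) shows that applying $\pi_a$ costs at most $1/W$.

The value $\pi_a(v)$ is determined by $v\bmod2q_a$ and $\lfloor v/(2q_ah_a)\rfloor$. Since $\mathbf EV_a^2/h_a^2$ is moderate, the vector $\pi(V)$ has entropy $K^{O(1)}$. By Theorem 1.3, a random minor on $m=K^{O(1)}$ variables changes its law by $O(1/K)$ in expectation.

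A random minor also preserves each $\mathbf EV_a^2$ in expectation. By Markov's inequality, we can fix a minor $V'$ with error $O(1/K)$ for which every coefficient of $V'_a$ is at most a moderate multiple of $h_a$. Undoing the rounding shows that the noisy $V'$ is $O(1/K)$-close to the noisy $V$.

Finally apply $\pi_a$ to each coefficient of $V'_a$, at total cost $O((\ell+1)m^2/W)$. Given $q_a$ and $h_a$, each coefficient now has moderately many possible values.

Substitution in (9) gives a quadratic polynomial in $m$ signs and $\ell+1$ further centered binomials. Each $N_a$ is specified by $O(\log\log n)$ bits. So everything except $c$ is specified by $K^{O(1)}$ bits. ∎

## 5 Learning Polynomials of Independent Integer Random Variables

### 5.1 Proof of Theorem 1.1

The function $g$ of Theorem 3.1 has degree at most $d$ on $[b]^m$. Such functions form a space $\mathcal V$ of dimension $D\le(mb)^d$. Thus $S$ is $2\epsilon$-close to the law of a member of $\mathcal V$ whose values are values of $S$.

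For part 1, a member of $\mathcal V$ is determined by its values at $D$ suitable points. So at most $(2M+1)^D$ members take integer values in $[-M,M]$. Enumerate them, tabulate their laws, and apply minimum distance estimation. With $\lambda=O(\log(M/\epsilon))$ this gives the stated bounds.

For part 2, take $\lambda=1+H/\epsilon$ and fix reals $t_1,\dots,t_N$. For $g,g'\in\mathcal V$, whether $\Pr[g=t_i]>\Pr[g'=t_i]$ is determined by which of the quantities $g(u)-t_i$ and $g'(u)-t_i$ vanish. These are $2Nb^m$ affine functions of $2D$ parameters.

A vanishing pattern is determined by at most $2D$ of its equations, so there are at most $(2Nb^m+1)^{2D}$ patterns. The VC dimension is therefore
$$O(D\log(Db^m))=(H/\alpha\epsilon)^{O(d)}.$$
In both parts, rescale $\epsilon$ by a constant. ∎

### 5.2 Proof of Theorem 1.2

For $n$ bounded in terms of $k$ and $\epsilon$, use the empirical distribution.

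Otherwise enumerate all the descriptions from Section 4.4, all values of $c$, and all constant terms $c_0$. This gives $n^{2+o(1)}$ candidates, one of which is $\epsilon$-close to $S$.

Map any output outside the integers in $[-2kn^2,2kn^2]$ to zero. Each candidate can be sampled in polynomial time, so with high probability all their laws can be tabulated to accuracy $\epsilon$ in polynomial time. Minimum distance estimation then uses $O(\epsilon^{-2}\log n)$ samples of $S$.

The lower bound is Observation 1.5(2). ∎

## References

[ABPSS24] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, M. Sudan. Local correction of linear functions over the Boolean cube. *STOC*, 2024.

[CGG24] E. Chattopadhyay, J. Goodman, M. Gurumukhani. Extractors for polynomial sources over $\mathbb F_2$. *ITCS*, 2024.

[CTV06] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.

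[DDO+13] C. Daskalakis, I. Diakonikolas, R. O'Donnell, R. Servedio, L.-Y. Tan. Learning sums of independent integer random variables. *FOCS*, 2013.

[DDS11] C. Daskalakis, I. Diakonikolas, R. Servedio. Learning transformed product distributions. arXiv:1103.0598, 2011.

[DDS12] C. Daskalakis, I. Diakonikolas, R. Servedio. Learning Poisson binomial distributions. *STOC*, 2012.

[DKS16] I. Diakonikolas, D. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DLS18] A. De, P. Long, R. Servedio. Learning sums of independent random variables with sparse collective support. *FOCS*, 2018.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.

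[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[GKR18] B. Ghazi, P. Kamath, P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.

[KS20] M. Kwan, L. Sauermann. An algebraic inverse theorem for the quadratic Littlewood–Offord problem, and an application to Ramsey graphs. *Discrete Analysis*, 2020.

[KSSS23] M. Kwan, A. Sah, L. Sauermann, M. Sawhney. Anticoncentration in Ramsey graphs and a proof of the Erdős–McKay conjecture. *Forum Math. Pi* 11, 2023.

[KSZ22] A. Kalavasis, K. Stavropoulos, M. Zampetakis. Learning and covering sums of independent random variables with unbounded support. *NeurIPS*, 2022.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Wan26] H. Wang. Polynomial sample complexity of noninteractive simulation over finite alphabets. arXiv:2611.11974, 2026.

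## A Proof of Observation 1.5

**Part 1.** Let $D=\binom\ell{d-1}$. Let $r$ be a uniformly random homogeneous multilinear polynomial of degree $d-1$ on $\{0,1\}^\ell$, with coefficients in $\{0,\dots,D-1\}$. Put
$$g(z)=\sum_i2^{i-1}z_i+2^\ell r(z).$$
Its coefficients sum to at most $M=2^\ell D^2$, and $g(z)$ determines $(z,r(z))$. Distinct choices of $r$ differ on at least a $2^{1-d}$ fraction of inputs, so the laws of $g(z)$ are at least that far apart.

Let $B=2^{d+5}M$, and replace each coefficient $c$ of $g$ by a sum of $2cB$ fresh bits. The result has degree at most $d$, coefficients in $\{0,1\}$, and $2^{O_d(\ell)}$ variables. Given $z$, its law is $\mathrm{Bin}(2Bg(z),1/2)$. Dividing by $B$ and rounding recovers $g(z)$ except with probability $2M/B=2^{-d-4}$.

A hypothesis of accuracy $2^{-d-1}$ therefore identifies $r$. But even when the points $z$ are revealed, $N$ labels $r(z)$ have at most $D^{2N}$ outcomes, while there are $D^D$ choices of $r$. So $N\ge D/2-1=\Omega(\log^{d-1}n)$.

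**Part 2.** A clique on $N$ vertices and a disjoint matching of $\lfloor\eta n\rfloor$ edges give
$$S_N=(Z_N^2-N)/2+Y,$$
where $Y$ is an independent centered binomial and $\eta$ is a small constant. Let $N$ be uniform over $\lfloor n^{0.08}\rfloor$ even numbers near $n/3$, spaced $2\lceil n^{0.51}\rceil$ apart.

For two such numbers $N,N'$,
$$\sqrt{(2S_N+N')_+}=|Z_N|+\frac{N'-N}{2|Z_N|}+\frac Y{|Z_N|}+o(1)$$
in probability. For small $\eta$, the third term has absolute value at most $0.01$ with probability at least $0.99$.

If $N'\ne N$, the second term is asymptotically uniform modulo $2$. Indeed, by the local central limit theorem it equals $\lambda/|G|+o(1)$ in probability, for a standard normal $G$ and $|\lambda|\to\infty$. The Riemann–Lebesgue lemma then applies.

Now ask whether the square root is within $0.02$ of an even integer. This test shows that the laws of the $S_N$ are pairwise at least $0.9$ apart.

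On the other hand, each sample carries only $O(1)$ bits about $N$. The mixture has mean absolute value $O(n)$, and hence entropy at most $\log n+O(1)$. For fixed $N$,
$$\Big|\sqrt{(2S_N+N)_+}-|Z_N|\Big|\le\frac{2|Y|}{\max(|Z_N|,1)}.$$
The right side has a bounded moment of order $1/2$, so $H(|Z_N|\mid S_N)=O(1)$. Thus
$$H(S_N)\ge H(|Z_N|)+H(Y)-O(1)\ge\log n-O(1).$$
By Fano's inequality, $\Omega(\log n)$ samples are necessary.

**Part 3.** Let $\mathbb F$ be a field of characteristic two with between $100\ell^2$ and $200\ell^2$ elements. Fix distinct $t_1,\dots,t_\ell\in\mathbb F$. The input encodes a polynomial $a$ of degree at most three over $\mathbb F$ and a string $x\in\{\pm1\}^{\mathbb F}$. The output is $(a,x_{a(t_1)},\dots,x_{a(t_\ell)})$, which has entropy $O(\ell)$.

A minor on $m$ variables partitions $\mathbb F$ into blocks with collision probability $\beta\ge1/m$. By four-wise independence, the number of pairs $i<j$ with $a(t_i)$ and $a(t_j)$ in a common block has mean $\binom\ell2\beta$ and variance $O(\ell^2\beta+\ell^3\beta^{3/2})$.

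Suppose $m\le c\ell^2$ for a small constant $c$. Then with probability at least $0.8$ the $a(t_i)$ are distinct and two of them share a block. The minor fixes the product of the two corresponding signs, and the true output violates this constraint with conditional probability $1/2$. So the distance is at least $0.4$. ∎
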